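# Zero-Noise Selection in Tame Langevin Differential Inclusions with Applications to Stochastic Subgradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Langevin diffusions and stochastic subgradient methods for a nonsmooth loss are usually analysed through the Clarke subgradient flow. For losses that are not Clarke regular, such as those of ReLU networks, this flow has too many solutions. We determine which of them survive as the temperature $\sigma$ tends to zero. For every tame Lipschitz potential, in every dimension, a path is followed with probability $e^{-o(1/\sigma)}$ if and only if it solves the subgradient inclusion with the *limiting* (Mordukhovich) subdifferential, with no convex hull taken. The same holds for minibatch discretizations with step size $O(\sigma)$. For decreasing steps and noise of full support, we show that almost surely all accumulation points of bounded iterates are limiting critical points. The selection principle fails for Lipschitz potentials that are not tame.

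## 1 Introduction

Consider the stochastic differential inclusion

$$
dX_t\in -F(X_t)\,dt+\sqrt{2\sigma}\,dB_t, \tag{1}
$$

where $F$ is the Clarke subdifferential $\partial^c f$ of a tame Lipschitz function $f:\mathbb R^n\to\mathbb R$, or another conservative field for $f$. Difonzo, Kungurtsev and Mareček (2022) studied (1) at fixed $\sigma$ as a model for the training of nonsmooth networks. In training the noise is small, so one wants to know which paths the process follows as $\sigma\to0$, and where it can stop.

The standard answer is that all limits solve

$$
\dot\gamma\in-\partial^c f(\gamma). \tag{2}
$$

However, a solution of (2) may rest forever at a point near which $f$ can be decreased at a linear rate from every starting position. The cause is the convex hull in $\partial^c f=\operatorname{conv}\partial f$, where $\partial f$ is the limiting subdifferential. This convex hull looks unavoidable, because noise averages the gradients on the different sides of a kink. We prove that the average it produces is itself a limiting subgradient. The small-noise dynamics is governed by the nonconvex inclusion

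$$
\dot\gamma\in-\partial f(\gamma). \tag{3}
$$

This description is exact on the exponential scale. Paths that do not solve (3) are exponentially unlikely, and no solution of (3) is.

Section 2 collects the tame geometry we need. Section 3 proves the key estimate: noisy gradient dynamics decrease $f$ near $x$ at every rate below $\operatorname{dist}(0,\partial f(x))^2$. Section 4 proves the main result, Theorem 15, for (1) and its discretizations. Section 5 treats the stochastic subgradient method with decreasing steps. Section 6 gives two examples, and Section 7 discusses the consequences.

### 1.1 Related Work

Zero-noise selection goes back to Bafico and Baldi (1982), in one dimension. For measurable drifts, Buckdahn, Ouknine and Quincampoix (2009) showed that all limits are Filippov solutions, which here means solutions of (2). Finer results assume a simple singular set. Delarue and Maurelli (2019) treat potentials singular at one point. Boué, Dupuis and Ellis (2000) and Chiang and Sheu (2000) obtain large deviations for a discontinuity across a hyperplane. Borkar (2026) studies stochastic gradient descent with a discontinuity across a manifold. We assume nothing about the singular set beyond tameness.

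In optimization, the method of Benaïm, Hofbauer and Sorin (2005) requires convex-valued fields. With it, Davis, Drusvyatskiy, Kakade and Lee (2020) proved that the stochastic subgradient method on a tame function accumulates at Clarke critical points. Bolte and Pauwels (2021) treated conservative fields, and Bianchi, Hachem and Schechtman (2022) obtained (2) as the limit of the constant-step method. Avoidance of active strict saddles was proved by Bianchi, Hachem and Schechtman (2024) and by Davis, Drusvyatskiy and Jiang (2021).

The closest work to Section 5 is that of Li and Hu (2026), on the class of Clarke critical points called sharply repulsive. They prove avoidance under Gaussian noise and give a counterexample for bounded noise. Theorem 17 overlaps with their avoidance result, for which we claim no priority. Our main theorem concerns entire trajectories and has a converse.

Inclusion (3) is known in deterministic variational analysis, where its solutions are constructed by repeated minimization (Rossi and Savaré, 2006; Drusvyatskiy, Ioffe and Lewis, 2015). The link between (3) and the rate of decrease of $f$, used in Proposition 12, comes from that literature. Our induction is modelled on Federer's dimension reduction and on the face-by-face analysis of random walks in orthants (Fayolle, Malyshev and Menshikov, 1995).

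## 2 Tame Functions, Slopes and Limits

We write $\mathbb B(x,r)$ for an open ball, $|S|$ for Lebesgue measure, and $\|\cdot\|$ for the uniform norm on $[0,T]$.

**Definition 1.** Fix an o-minimal structure on $(\mathbb R,+,\cdot)$. A set or function is *tame* if it is definable in this structure. A family of functions $(g_a)$ is tame if $(a,y)\mapsto g_a(y)$ is tame.

Throughout, $f$ is tame and $L$-Lipschitz, with $L\ge1$. Remark 16 covers locally Lipschitz losses.

**Definition 2.** The *Fréchet subdifferential* $\hat\partial g(x)$ is the set of $q$ such that $g(y)\ge g(x)+\langle q,y-x\rangle-o(|y-x|)$ as $y\to x$. The *limiting subdifferential* $\partial g$ is the map whose graph is the closure of the graph of $\hat\partial g$. We put

$$
m(x)=\operatorname{dist}(0,\partial f(x)),\qquad s(g)=\inf\{|q|:\ q\in\hat\partial g(y),\ y\in\mathbb R^n\}.
$$

We use three known facts.

- **(T1)** A tame function $g$ is $C^1$ on a tame open set $\Omega_g$ of full measure. A tame set-valued map with nonempty values has a tame selection. For a tame family of real functions of one variable, each member is $C^1$ and monotone between finitely many points, whose number is bounded over the family (van den Dries, 1998).
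- **(T2)** A finite pointwise limit of a sequence from a tame family is tame (Marker and Steinhorn, 1994; van den Dries, 2005).
- **(T3)** If $\gamma$ is absolutely continuous, then for almost every $t$ we have $(f\circ\gamma)'(t)=\langle q,\dot\gamma(t)\rangle$ for all $q\in\partial^cf(\gamma(t))$ (Davis et al., 2020).

**Lemma 3.** *Let $g_j$ be a sequence from a tame family of $L$-Lipschitz functions vanishing at $0$. Along a subsequence, $g_j$ converges locally uniformly to a tame function $g$, and $\nabla g_j\to\nabla g$ in $L^1_{\rm loc}$.*

*Proof.* The first claim follows from the Arzelà–Ascoli theorem and (T2). Set the partial derivatives equal to zero where they do not exist. They form a bounded tame family, so by (T1) their variations along lines are uniformly bounded. Hence $\nabla g_j$ is bounded in $BV_{\rm loc}$ and precompact in $L^1_{\rm loc}$. Its only possible limit is $\nabla g$. ∎

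The next lemma is standard.

**Lemma 4.** *Let $g$ and $g_j$ be Lipschitz.*

*(a) For all $y$ and $r>0$ there is $y'$ with $|y'-y|\le r$ and $g(y')\le g(y)-s(g)r$.*

*(b) If $g_j\to g$ locally uniformly and $q\in\hat\partial g(y)$, there are $y_j\to y$ and $q_j\in\hat\partial g_j(y_j)$ with $q_j\to q$.*

*Proof.* If (a) fails, there is $0\le a<s(g)$ such that $g>g(y)-ar$ on the closed ball. For small $\iota>0$, the function $g+a(|\cdot-y|^2+\iota^2)^{1/2}$ then has an interior minimum. At that point $g$ has a Fréchet subgradient of norm at most $a$, a contradiction.

For (b), take a $C^1$ function $\varphi$ with $\nabla\varphi(y)=q$ such that $g-\varphi$ has a strict local minimum at $y$ (Rockafellar and Wets, 1998, Proposition 8.5). Then $g_j-\varphi$ has local minimizers $y_j\to y$. Take $q_j=\nabla\varphi(y_j)$. ∎

At finite points, the following is the semismoothness theorem of Bolte, Daniilidis and Lewis (2009). We also need it at infinity.

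**Lemma 5.** *Let $g$ be tame and Lipschitz, and fix $x$. For $y\in\Omega_g$,*

$$
\langle\nabla g(y),y-x\rangle=g(y)-g(x)+o(|y-x|),
$$

*both as $y\to x$ and as $|y|\to\infty$.*

*Proof.* Assume $x=0$ and $g(0)=0$. If the claim fails, (T1) gives $\varepsilon>0$ and a tame $C^1$ curve $y(t)\in\Omega_g$, defined for $t$ near $0$ or near $\infty$, with

$$
|y(t)|=t,\qquad |\langle\nabla g(y(t)),y(t)\rangle-g(y(t))|\ge\varepsilon t .
$$

By monotonicity, the coordinates of $y'$ and the function $(g\circ y)'$ have limits in $[-\infty,\infty]$. By l'Hôpital's rule these equal the limits of the bounded functions $y(t)/t$ and $g(y(t))/t$. Thus $y'-y/t\to0$ and $\langle\nabla g(y),y'\rangle-g(y)/t\to0$. Since $\nabla g$ is bounded, this is a contradiction. ∎

Write $g^y=g(y+\cdot)-g(y)$. Let $W(g)$ be the linear space of vectors $w$ for which $\langle\nabla g,w\rangle$ is almost everywhere constant.

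**Lemma 6.** *Let $g$ be tame, Lipschitz and invariant under translations by $W(g)$. If $|g(y_j)|\to\infty$ and $g^{y_j}\to\bar g$ locally uniformly, then $\dim W(\bar g)>\dim W(g)$ and $s(\bar g)\ge s(g)$.*

*Proof.* We may take $y_j\perp W(g)$. Since $|y_j|\to\infty$, along a subsequence $y_j/|y_j|\to u\perp W(g)$ and $g(y_j)/|y_j|\to a$. By Lemma 5, $\langle\nabla g(y_j+z),u\rangle\to a$ for almost every $z$. Hence $\langle\nabla\bar g,u\rangle=a$ almost everywhere, and $W(\bar g)\supset W(g)\oplus\mathbb Ru$. The second claim follows from Lemma 4(b). ∎

## 3 A Sharp Descent Inequality

### 3.1 Noisy walks

We measure space and time in units of one step of the dynamics. The following class contains both the diffusion and the algorithms. We write $\mathbb E_k$ and $\mathbb P_k$ for conditioning on $\mathcal F_k$.

**Definition 7.** The *data* are a number $A\ge1$, a function $p:(0,\infty)\to(0,1]$, and a nondecreasing function $\omega\ge0$ with $\omega(0+)=0$. A *noisy walk* is an adapted sequence of points $Y_k\in\mathbb R^n$ and probability measures $\nu_k$ on $\mathbb R^n$ such that, almost surely, with $\Delta_k=Y_{k+1}-Y_k$:

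- **(N1)** $\mathbb E_k|\Delta_k|^2\le A^2$;
- **(N2)** $\mathbb P_k(|\Delta_k-a|\le A)\ge p(R)$ whenever $|a|\le R$;
- **(N3)** $\int|z|\,\nu_k(dz)\le A$, and $\nu_k(S)\le\omega(|S|)$ for all Borel sets $S$.

Its *defect* with respect to a Lipschitz function $g$ is

$$
e_k(g)=\Big|\mathbb E_k\Delta_k+\int\nabla g(Y_k+z)\,\nu_k(dz)\Big| .
$$

We say that $g$ *descends at rate* $\theta\in\mathbb R$ if, for any data, there is $C$ such that

$$
\mathbb E[g(Y_N)-g(Y_0)]\le-\theta N+C+C\sum_{k<N}\mathbb E\,e_k(g) \tag{4}
$$

for all $N$ and all noisy walks with these data and deterministic $Y_0$.

Zero defect means that the mean step is minus an average of nearby gradients. Conditionally on the past at a bounded stopping time, the remainder of a noisy walk is a noisy walk with the same data. Inequalities valid for all noisy walks may therefore be applied conditionally.

We will also use the following inequality for a single block of $K$ steps, where $g(0)=0$:

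$$
\mathbb E\,g(Y_K)\le-\theta K+J\sum_{k<K}\mathbb E\,e_k(g)\quad\text{for all noisy walks with }Y_0=0. \tag{5}
$$

**Lemma 8.** *Fix the data and $\theta$. Let $\mathcal G_1\supset\mathcal G_2\supset\cdots$ be subsets of a tame family of $L$-Lipschitz functions vanishing at $0$. Suppose that every locally uniform limit of a sequence $g_j\in\mathcal G_j$ descends at some rate greater than $\theta$. Then there is an integer $J$ such that every $g\in\mathcal G_J$ satisfies (5) for some $K\in\{1,\dots,J\}$.*

*Proof.* Otherwise, choose $g_j\in\mathcal G_j$ violating (5) with $J=j$ for every $K\le j$. Pass to a subsequence with limit $g$ as in Lemma 3. Then $g$ satisfies (4) with some rate $\theta'>\theta$ and some constant $C$. Fix $K$ with $(\theta'-\theta)K\ge C+1$.

By (N1), for every $R>0$,

$$
\mathbb E|g_j-g|(Y_K)\le\sup_{\mathbb B(0,R)}|g_j-g|+2LA^2K^2/R .
$$

For $k<K$, put $\mu_k(S)=\mathbb E\,\nu_k(S-Y_k)$. Then

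$$
\mathbb E|e_k(g_j)-e_k(g)|\le\int|\nabla g_j-\nabla g|\,d\mu_k .
$$

The measure $\mu_k$ has first moment at most $AK$ and satisfies $\mu_k(S)\le\omega(|S|)$. The gradients are bounded and converge locally in measure. So both left-hand sides tend to zero, uniformly over all walks. For large $j$, it follows that $g_j$ satisfies (5) with this $K$ and with $C$ in place of $J$. This is a contradiction once $j\ge\max(K,C)$. ∎

We now describe how blocks are joined. Suppose that $g$ is $L$-Lipschitz, $D$ is closed, and for each $y\notin D$ the function $g^y$ satisfies (5) for some $K\le J$. Let $K(y)$ be the least such $K$, and put $K(y)=1$ on $D$. This function is Borel: by the two estimates above, the set of $y$ for which a given $K$ works is closed. Define

$$
\tau_0=0,\qquad K_i=K(Y_{\tau_i}),\qquad\tau_{i+1}=\tau_i+K_i,
$$

$$
Z_i=g(Y_{\tau_i}),\qquad\eta_i=J\,\mathbb E_{\tau_i}\sum_{\tau_i\le k<\tau_{i+1}}e_k(g).
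$$

With $C_1=(LAJ)^2+LA+|\theta|$, we have

$$
\mathbb E_{\tau_i}[Z_{i+1}-Z_i]\le-\theta K_i+\eta_i+C_1\mathbf 1_D(Y_{\tau_i}),\qquad
\mathbb E_{\tau_i}(Z_{i+1}-Z_i)^2\le C_1. \tag{6}
$$

By *summing up to $N$* we mean adding such inequalities over those $i$ with $\tau_i<N$, and taking expectations. The last block overshoots $N$ by fewer than $J$ steps. Since $\mathbb E|\Delta_k|\le A$ and $e_k(g)\le A+L$, removing the overshoot costs only an additive constant.

### 3.2 Induction on the invariant directions

**Theorem 9.** *Every tame Lipschitz function $g$ descends at every rate $\theta<s(g)^2$.*

*Proof.* Let $L\ge1$ be a Lipschitz constant for $g$. We use downward induction on $\dim W(g)$.

*Removing the linear part.* Write $g=\langle q,\cdot\rangle+g_\circ$, where $q\in W(g)$ and $g_\circ$ is invariant under translations by $W(g)=W(g_\circ)$. The subgradients of $g_\circ$ are orthogonal to $q$. Therefore

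$$
s(g)^2=|q|^2+s(g_\circ)^2,\qquad \mathbb E_k\langle q,\Delta_k\rangle\le-|q|^2+|q|\,e_k(g).
$$

The process $Y_k+kq$ is a noisy walk with modified data. Its defect with respect to $g_\circ$ is $e_k(g)$, and $g_\circ(Y_k+kq)=g_\circ(Y_k)$. So it suffices to treat $g_\circ$, and we assume $q=0$. If $\dim W(g)=n$, then $g$ is constant and the claim is trivial.

*Descent outside a band of values.* Fix the data, put $s=s(g)$, and let $\theta<s^2$. Take $\mathcal G_j=\{g^y:|g(y)|>j\}$. By (T2), Lemma 6 and the induction hypothesis, Lemma 8 applies. Hence (6) holds with $D=\{|g|\le J\}$. It remains to deal with the last term in the first inequality of (6).

*The case $s=0$.* Here $\theta<0$. Choose $\psi\in C^2(\mathbb R)$ with $0\le\psi'\le1$ and $|\psi''|\le|\theta|/C_1$, such that $\psi'=0$ on $[-J,J]$ and $\psi'=1$ outside a bounded set. Taylor's formula and (6) give

$$
\mathbb E_{\tau_i}[\psi(Z_{i+1})-\psi(Z_i)]\le2|\theta|K_i+\eta_i .
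$$

Since $\psi(t)-t$ is bounded, summing up to $N$ gives (4) at rate $2\theta$. As $\theta<0$ was arbitrary, this case is complete.

*The case $s>0$.* We may assume $\theta>0$. Put $b=C_1/\theta$ and

$$
\phi(t)=\frac{b}{b+(-J-t)_+}\in(0,1].
$$

This is the function behind the inequality of Dubins and Savage (1965). For $t<-J$ and $u=b-J-t$, we claim that

$$
\phi(t+d)\le\phi(t)+\frac{bd+d^2}{u^2}\qquad\text{for all }d\in\mathbb R. \tag{7}
$$

For $d\le u-b$, this follows from

$$
\frac b{u-d}=\frac bu+\frac{bd}{u^2}+\frac{d^2}{u^2}\cdot\frac b{u-d}.
$$

For $d\ge u-b$, the left side of (7) equals $1$ and the right side increases with $d$. This proves the claim.

Let $\delta_i=\mathbb E_{\tau_i}[\phi(Z_{i+1})-\phi(Z_i)]$. There are three possibilities.

- If $Z_i<-J$, then (6) and (7) give $\delta_i\le(-b\theta+b\eta_i+C_1)/u^2\le\eta_i/b$.
- If $Z_i>J$, then $\phi(Z_i)=1$, so $\delta_i\le0$.
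- If $|Z_i|\le J$, then $\phi(Z_i)=1$ and $K_i=1$. Put $R=(2J+b+LA)/s$. By Lemma 4(a), there is a point within distance $R$ of $Y_{\tau_i}$ at which $g\le-J-b-LA$. By (N2), the next step lands within distance $A$ of it with probability at least $p(R)$. In that event $\phi(Z_{i+1})\le1/2$. Hence $\delta_i\le-p(R)/2$.

Take $\Lambda=2C_1/p(R)$ and $\psi(t)=t+\Lambda\phi(t)$. In all three cases,

$$
\mathbb E_{\tau_i}[\psi(Z_{i+1})-\psi(Z_i)]\le-\theta K_i+(1+\Lambda/b)\eta_i .
$$

Again $\psi(t)-t$ is bounded, and summing up to $N$ gives (4). ∎

We now return to $f$. For $\alpha>0$, put $f_\alpha(y)=f(\alpha y)/\alpha$.

**Corollary 10.** *Fix the data, a point $x$, and $\theta<m(x)^2$. There are $K\in\mathbb N$ and $C,r>0$ such that*

$$
\mathbb E_0[f_\alpha(Y_K)-f_\alpha(Y_0)]\le-\theta K+C\sum_{k<K}\mathbb E_0\,e_k(f_\alpha)
$$

*for every $\alpha<r$ and every noisy walk with $\alpha Y_0\in\mathbb B(x,r)$.*

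*Proof.* Choose $\theta'\in(\theta,m(x)^2)$, and let

$$
\mathcal G_j=\{(f_\alpha)^y:\ \alpha<1/j,\ |\alpha y-x|<1/j\}.
$$

A limit $g$ of such functions is tame. By Lemma 4(b), all its Fréchet subgradients lie in $\partial f(x)$, so $s(g)\ge m(x)$. Theorem 9 and Lemma 8 give $J$ such that, for $\alpha<1/J$, (6) holds for $f_\alpha$ with rate $\theta'$ and $D=\{y:|\alpha y-x|\ge1/J\}$.

If $|\alpha Y_0-x|<1/(2J)$, Markov's inequality gives $\mathbb P_0(Y_k\in D)\le2JAk\alpha$. Summing up to $N$ yields

$$
\mathbb E_0[f_\alpha(Y_N)-f_\alpha(Y_0)]\le-\theta'N+J\sum_{k<N}\mathbb E_0\,e_k(f_\alpha)+C_2(1+N^2\alpha),
$$

where $C_2$ does not depend on $N$ or $\alpha$. Choose $N=K$ with $(\theta'-\theta)K\ge2C_2$, and take $r=\min(1/(2J),K^{-2})$. ∎

## 4 Selection of Solutions at Vanishing Temperature

### 4.1 The inclusion and its discretizations

Fix $x_0\in\mathbb R^n$ and $T,\kappa>0$. For $0\le h\le\kappa\sigma$, consider

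$$
X_t=x_0-\int_0^tG_v\,dv+\sqrt{2\sigma}\,B_t,\qquad|G_t|\le L, \tag{8}
$$

with $G$ adapted and given as follows. We enlarge $L$ if necessary.

- If $h=0$, then $G_t\in F(X_t)$, where $F(x)=\{\nabla f(x)\}$ for almost every $x$. Every conservative field for $f$ has this property (Bolte and Pauwels, 2021).
- If $h>0$, then $G_t=\hat G(X_{kh},\zeta_k)$ on $[kh,(k+1)h)$. The minibatches $\zeta_k$ are i.i.d. and independent of $B$, and $\mathbb E\hat G(x,\zeta_0)=\nabla f(x)$ for almost every $x$.

By Girsanov's theorem, $X_t$ has a density for $t>0$. For $h=0$, the process therefore solves the equation with drift $-\nabla f$, which has a unique strong solution (Veretennikov, 1981). For $h=\kappa\sigma$, it interpolates minibatch gradient descent with step $h$ and a Gaussian gradient perturbation of fixed variance $2/\kappa$. All estimates below are uniform in $h\in[0,\kappa\sigma]$.

Put $\alpha=\sigma$ if $h=0$, and $\alpha=h\lceil\sigma/h\rceil$ otherwise. Then $\sigma\le\alpha\le(1+\kappa)\sigma$. As in Kleinberg, Li and Yuan (2018), we observe the algorithm after its gradient step and before the next noise is added.

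**Lemma 11.** *The sequence $Y_k=(X_{k\alpha}-hG_{k\alpha})/\alpha$ is a noisy walk with $e_k(f_\alpha)=0$. Its data depend only on $n$, $L$ and $\kappa$.*

*Proof.* Let $\mathcal F_k$ be the information at time $k\alpha$, including the minibatch drawn then. Let $\lambda$ be the uniform distribution on $[0,1]$ if $h=0$, and on $\{h/\alpha,2h/\alpha,\dots,1\}$ otherwise. Then

$$
\Delta_k=-\int G_{(k+u)\alpha}\,\lambda(du)+\sqrt{2\sigma/\alpha}\;\xi_k, \tag{9}
$$

where $\xi_k$ is standard Gaussian and independent of $\mathcal F_k$. This gives (N1) and (N2) for large $A$.

Let $\nu_k$ be the conditional law of $X_{(k+u)\alpha}/\alpha-Y_k$, averaged over $u\sim\lambda$. Its first moment is bounded. The process $u\mapsto X_{(k+u)\alpha}/\alpha$ is a Brownian motion of variance $2\sigma/\alpha\in[2/(1+\kappa),2]$ plus an adapted drift bounded by $L$. Girsanov's theorem and the Cauchy–Schwarz inequality give

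$$
\mathbb P_k\big(X_{(k+u)\alpha}/\alpha\in S\big)\le Cu^{-n/4}|S|^{1/2},\qquad0<u\le1 .
$$

Since $\lambda([0,u_0])\le u_0$, we get $\nu_k(S)\le u_0+Cu_0^{-n/4}|S|^{1/2}$ for every $u_0>0$. This proves (N3). Taking conditional expectations in (9) gives $e_k(f_\alpha)=0$. ∎

Let $\mathcal C$ and $\mathcal S\subset\mathcal C$ be the sets of absolutely continuous paths on $[0,T]$ that start at $x_0$ and satisfy (2) and (3), respectively, almost everywhere.

Write $\underline t=h\lfloor t/h\rfloor$, with $\underline t=t$ if $h=0$. Extend $\nabla f$ outside $\Omega_f$ by a measurable selection of $\partial^cf$, and decompose

$$
X_t=x_0-\int_0^t\nabla f(X_{\underline v})\,dv+M_t. \tag{10}
$$

Up to $O(h)$, the term $M$ is the sum of $\sqrt{2\sigma}B$ and the martingale of minibatch errors. The Gaussian and Azuma–Hoeffding maximal inequalities show that for each $\varepsilon>0$ there is $c>0$ with

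$$
\mathbb P(\|M\|\ge\varepsilon)\le e^{-c/\sigma}\quad\text{for small }\sigma. \tag{11}
$$

The map $\partial^cf$ is bounded and has closed graph and convex values. So the convergence theorem for differential inclusions applies (Aubin and Cellina, 1984, Section 1.4). It shows that $\mathcal C$ is compact, and that any sequence of paths of the form (10) with $\|M\|\to0$ and $h\to0$ has a subsequence converging to an element of $\mathcal C$. Thus for each $\delta>0$ there is $c>0$ with

$$
\mathbb P(\operatorname{dist}(X,\mathcal C)\ge\delta)\le e^{-c/\sigma}\quad\text{for small }\sigma. \tag{12}
$$

### 4.2 Paths that are excluded

**Proposition 12.** *If a continuous path $\gamma$ is not in $\mathcal S$, there are $\delta,c>0$ such that $\mathbb P(\|X-\gamma\|<\delta)\le e^{-c/\sigma}$ for small $\sigma$.*

*Proof.* By (12), we may assume $\gamma\in\mathcal C$. By (T3), for almost every $t$ and all $q\in\partial^cf(\gamma(t))$,

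$$
(f\circ\gamma)'=\langle q,\dot\gamma\rangle=-|\dot\gamma|^2,\qquad\text{so that}\qquad|q|^2=|\dot\gamma|^2+|q+\dot\gamma|^2 .
$$

Minimizing over $q\in\partial f(\gamma(t))$ gives

$$
m(\gamma)^2=-(f\circ\gamma)'+\operatorname{dist}(-\dot\gamma,\partial f(\gamma))^2 .
$$

Since $\gamma\notin\mathcal S$, there are $t<T$ and numbers $\theta',\theta$ with

$$
0\le-(f\circ\gamma)'(t)<\theta'<\theta<m(\gamma(t))^2 .
$$

Apply Corollary 10 at $x=\gamma(t)$, with the data of Lemma 11, to obtain $K$ and $r$. Choose $l>0$ so small that $\gamma([t,t+l])\subset\mathbb B(x,r/2)$ and

$$
f(\gamma(t+l))-f(\gamma(t))>-\theta'l .
$$

Let $k_i=\lceil t/\alpha\rceil+iK$, and let $N$ be the largest $i$ with $k_i\alpha\le t+l$. Then $NK\alpha\to l$ as $\sigma\to0$. Put $D_i=f_\alpha(Y_{k_{i+1}})-f_\alpha(Y_{k_i})$. For small $\delta$ and $\sigma$, on the event $\|X-\gamma\|<\delta$ we have

$$
\sum_{i<N}D_i\ge-\theta'NK,\qquad\mathbb E_{k_i}D_i\le-\theta K\quad(i<N).
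$$

So on this event the martingale $\sum_{i<N}(D_i-\mathbb E_{k_i}D_i)$ is at least $(\theta-\theta')KN$.

By (9), $\mathbb E_{k_i}e^{|D_i|}$ is uniformly bounded. Hence $\mathbb E_{k_i}e^{a(D_i-\mathbb E_{k_i}D_i)}\le e^{Ca^2}$ for small $a>0$. The exponential Markov inequality bounds the probability of the event by $e^{-c'N}$, and $N$ is of order $1/\sigma$. ∎

### 4.3 Paths that are attained

For the converse, we move a solution of (3) slightly, onto points where a weak force suffices to hold the process.

**Lemma 13.** *Let $\gamma\in\mathcal S$ and $\varepsilon\in(0,1)$. There are a piecewise absolutely continuous path $w$ with finitely many jumps, a measurable set $E\subset[0,T]$ and $\rho\in(0,\varepsilon)$ with the following properties. First, $w(0)=0$, $\operatorname{Var}(w)\le\varepsilon$ and $|E|\ge T-\varepsilon$. Second, $\beta=\gamma+w$ satisfies*

$$
\langle\nabla f(y)+\dot\gamma(t),\,y-\beta(t)\rangle\ge-\varepsilon|y-\beta(t)|
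\quad\text{for }t\in E,\ y\in\Omega_f\cap\mathbb B(\beta(t),\rho). \tag{13}
$$

*Proof.* Cover the closed ball of radius $L$ by finitely many balls $\mathbb B(q_j,\varepsilon/3)$. Define

$$
U_j=\{y:\hat\partial f(y)\cap\mathbb B(q_j,\varepsilon/3)\neq\emptyset\},\qquad
T_j=\{t:\gamma(t)\in\operatorname{cl}U_j,\ |\dot\gamma(t)+q_j|<\varepsilon/3\}.
$$

By (3), the sets $T_j$ cover almost all of $[0,T]$. Each $U_j$ is tame. If it is nonempty, (T1) gives a tame map $\pi_j(y,\iota)\in U_j$, defined for $\iota>0$, with

$$
|\pi_j(y,\iota)-y|\le\operatorname{dist}(y,U_j)+\iota .
$$

Let $t\in T_j\cap(0,T)$ be a density point of $T_j$ and a Lebesgue point of $\dot\gamma$. On $I=[t,t+l]$, put

$$
\bar\gamma(v)=\gamma(t)+(v-t)\dot\gamma(t),\qquad\beta(v)=\pi_j(\bar\gamma(v),l^2).
$$

As $l\to0$, we have $\operatorname{Var}_I(\bar\gamma-\gamma)=o(l)$ and $|I\setminus T_j|=o(l)$. Every point of $I$ is then within $o(l)$ of $T_j$, so $\sup_I|\beta-\bar\gamma|=o(l)$.

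The functions $\beta-\bar\gamma$ belong to a single tame family, parametrized by $(t,\gamma(t),\dot\gamma(t),l)$. By (T1), their variation is at most a fixed multiple of their supremum. Hence $\beta-\gamma$, extended by zero outside $I$, has total variation $o(l)$.

By Vitali's covering theorem, choose finitely many disjoint such intervals that cover all but $\varepsilon/4$ of $[0,T]$. We may require that on each of them both this variation and $|I\setminus T_j|$ are at most $\varepsilon l/(4T)$. Let $w$ be the sum of the corresponding functions $\beta-\gamma$.

Outside a set of times of measure at most $\varepsilon/2$, there is now $q\in\hat\partial f(\beta(t))$ with $|q+\dot\gamma(t)|<2\varepsilon/3$. At such a time, Lemma 5 gives

$$
\langle\nabla f(y),y-\beta(t)\rangle\ge\langle q,y-\beta(t)\rangle-o(|y-\beta(t)|).
$$

So (13) holds at that time for some positive radius. The set of times at which it holds with radius $\rho$ is measurable, because it suffices to test a countable dense set of $y\in\Omega_f$. This set increases as $\rho\downarrow0$. Take $\rho$ small enough. ∎

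**Proposition 14.** *If $\gamma\in\mathcal S$ and $\delta>0$, then $\sigma\log\mathbb P(\|X-\gamma\|<\delta)\to0$ as $\sigma\to0$.*

*Proof.* Take $\varepsilon<\min(1,\delta/5)$ and apply Lemma 13. Put $z_t=X_{\underline t}-\beta(t)$. Define a feedback control by $u_t=0$ if $z_t=0$, and otherwise by

$$
u_t=-\Gamma_t\frac{z_t}{|z_t|},\qquad
\Gamma_t=\begin{cases}\varepsilon,&t\in E\text{ and }|z_t|<\rho,\\ 2L+2,&\text{otherwise.}\end{cases}
$$

Let $\mathbb Q$ be the Girsanov transform of $\mathbb P$ that adds $u$ to the drift in (8). It preserves the conditional laws of the minibatches, and

$$
\operatorname{KL}(\mathbb Q\,|\,\mathbb P)=\frac1{4\sigma}\mathbb E_{\mathbb Q}\int_0^T|u_t|^2dt .
$$

Write $X=V+\tilde M$, where $V_0=x_0$ and $\dot V=-\nabla f(X_{\underline t})+u_t$. As in (11), $\|\tilde M\|\to0$ in $\mathbb Q$-probability. Hence $\|V-\beta-z\|\to0$ in $\mathbb Q$-probability as well.

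Let $\Phi(y)=(|y|^2+\rho^2)^{1/2}$. It is $1$-Lipschitz and has a Lipschitz gradient. For almost every $t\ge h$,

$$
\langle\nabla\Phi(z_t),\dot V_t-\dot\gamma(t)\rangle\le-\mathbf 1_{\{|z_t|\ge\rho\}} .
$$

Indeed, when $\Gamma_t=\varepsilon$, the left side is nonpositive by (13). Otherwise it is at most $-2|z_t|/\Phi(z_t)$. Integrating along $V-\beta=V-\gamma-w$ gives

$$
\Phi(V_t-\beta(t))+\big|\{v\le t:|z_v|\ge\rho\}\big|\le\rho+\operatorname{Var}(w)+o(1),
$$

where $o(1)\to0$ in $\mathbb Q$-probability, uniformly in $t$.

With $\mathbb Q$-probability tending to one, the right side is at most $3\varepsilon$ and $\|\tilde M\|\le\varepsilon$. In that event $\|X-\gamma\|\le5\varepsilon<\delta$, and $\Gamma_t=\varepsilon$ outside a set of times of measure at most $4\varepsilon$. Since $u$ is bounded, for small $\sigma$ we obtain

$$
\operatorname{KL}(\mathbb Q\,|\,\mathbb P)\le C\varepsilon/\sigma,
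$$

with $C$ depending only on $L$ and $T$. Apply the entropy inequality

$$
\mathbb Q(H)\log\frac1{\mathbb P(H)}\le\operatorname{KL}(\mathbb Q\,|\,\mathbb P)+\log2
$$

to $H=\{\|X-\gamma\|<\delta\}$. It gives $\liminf_{\sigma\to0}\sigma\log\mathbb P(H)\ge-C\varepsilon$. Finally let $\varepsilon\to0$. ∎

We can now state the main result.

**Theorem 15 (Selection principle).** *Let $f$ be tame and Lipschitz, and let $X$ be given by (8) with $0\le h\le\kappa\sigma$.*

*(a) A continuous path $\gamma$ with $\gamma(0)=x_0$ satisfies*

$$
\lim_{\sigma\to0}\sigma\log\mathbb P(\|X-\gamma\|<\delta)=0\quad\text{for every }\delta>0
$$

*if and only if it is absolutely continuous and $\dot\gamma\in-\partial f(\gamma)$ almost everywhere.*

*(b) For every $\delta>0$ there is $c>0$ such that $\mathbb P(\operatorname{dist}(X,\mathcal S)\ge\delta)\le e^{-c/\sigma}$ for small $\sigma$.*

*(c) The laws of $X$ are tight as $\sigma\to0$, and all their limit points are concentrated on $\mathcal S$.*

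*Proof.* Part (a) combines Propositions 12 and 14. It implies that $\mathcal S$ is closed.

For (b), cover the compact set $\{\gamma\in\mathcal C:\operatorname{dist}(\gamma,\mathcal S)\ge\delta\}$ by finitely many of the neighbourhoods given by Proposition 12. Together with the $\delta$-neighbourhood of $\mathcal S$, they cover a uniform neighbourhood of $\mathcal C$. Now use (12).

Tightness follows from (8), since the drift is bounded. The rest of (c) follows from (b) and the closedness of $\mathcal S$. ∎

**Remark 16.** Suppose $f$ is tame and only locally Lipschitz. For large $L$, the function $\inf_{|y|\le R}(f(y)+L|x-y|)$ is tame, Lipschitz, and equal to $f$ on the ball of radius $R$. So part (a) remains true, with locally bounded $F$ and $\hat G$. If $f$ is also bounded below, (T3) shows that solutions of (2) satisfy $|\gamma(t)-x_0|^2\le t(f(x_0)-\inf f)$. Taking $R$ large then gives (b) and (c) for the process stopped on leaving that ball.

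## 5 Long-Run Behavior of the Stochastic Subgradient Method

Let $F$ be as in Section 4.1, and consider the adapted iteration

$$
x_{k+1}=x_k-\alpha_k(v_k+\xi_{k+1}),\qquad v_k\in F(x_k). \tag{14}
$$

The steps are deterministic and positive, with

$$
\sum\alpha_k=\infty,\qquad\sum\alpha_k^2<\infty,\qquad\alpha_{k+1}/\alpha_k\to1 .
$$

Conditionally on $\mathcal F_k$, the noise $\xi_{k+1}$ has mean zero and uniformly bounded second moment. It also has a density, bounded above by a fixed constant and below by a fixed positive continuous function. For example, $\xi_{k+1}$ may be a bounded minibatch error plus an independent Gaussian vector of any fixed positive variance.

**Theorem 17.** *Almost surely on the event $\sup_k|x_k|<\infty$, every accumulation point $\bar x$ of (14) satisfies $0\in\partial f(\bar x)$.*

*Proof.* Almost surely, $v_k=\nabla f(x_k)$ for $k\ge1$, and $\sum\alpha_k\xi_{k+1}$ converges. On every such sample path with bounded iterates, $f(x_k)$ converges (Davis et al., 2020, Sections 3–5).

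Put $y_k=x_k-\alpha_kv_k$. Then $y_k-x_k\to0$, and

$$
y_{k+1}=y_k-\alpha_k\xi_{k+1}-\alpha_{k+1}\nabla f(y_k-\alpha_k\xi_{k+1}).
$$

For a starting index $j$, let $Y_k=y_{j+k}/\alpha_j$, and let $\nu_k$ be the conditional law of $-(\alpha_{j+k}/\alpha_j)\xi_{j+k+1}$. As long as the ratios of the steps to $\alpha_j$ stay in $[1/2,2]$, conditions (N1)–(N3) hold with fixed data, and

$$
e_k(f_{\alpha_j})\le L\,|\alpha_{j+k+1}/\alpha_j-1| .
$$

Fix $x$ with $m(x)>0$, and $0<\theta<m(x)^2$. Take $K$ and $r$ from Corollary 10, which involves only the first $K$ steps of a walk. Put $D_i=f(y_{(i+1)K})-f(y_{iK})$. For large $i$,

$$
\mathbb E_{iK}D_i\le-\tfrac12\theta K\alpha_{iK}\quad\text{on the event }y_{iK}\in\mathbb B(x,r). \tag{15}
$$

The martingale $\sum_i(D_i-\mathbb E_{iK}D_i)$ is bounded in $L^2$, so it converges almost surely.

Consider a bounded sample path on which all these convergences hold. Suppose it has an accumulation point in $\mathbb B(x,r/2)$. Since $y_{k+1}-y_k\to0$, we have $y_{iK}\in\mathbb B(x,r/2)$ for infinitely many $i$. For each such $i$, let $i'$ be the first index with

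$$
\sum_{iK\le k<i'K}\alpha_k\ge\frac r{4L}.
$$

Between $iK$ and $i'K$ the sequence moves by at most $r/4+o(1)$, so it stays in $\mathbb B(x,r)$. Summing (15) gives

$$
f(y_{i'K})-f(y_{iK})\le-\frac{\theta r}{8L}+o(1).
$$

This contradicts the convergence of $f(y_k)$. Countably many of the balls $\mathbb B(x,r/2)$ cover $\{m>0\}$, which completes the proof. ∎

By modifying $f$ and the noise outside large balls, the theorem extends to locally Lipschitz tame $f$, with noise bounds that are uniform only on bounded sets.

**Corollary 18.** *If $f$ is continuous and piecewise affine, with finitely many pieces, then almost surely on the event of bounded iterates, every accumulation point of (14) lies in the closure of the set of local minimizers of $f$.*

*Proof.* The map $\hat\partial f$ takes finitely many values, each of them a closed set. So $0\in\partial f(\bar x)$ implies $0\in\hat\partial f(y)$ at points $y$ arbitrarily close to $\bar x$. For a piecewise affine function, such points are local minimizers. ∎

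## 6 Illustrations

### 6.1 A ReLU Example

The potential

$$
f(y)=|y_1|+|y_2|-2(y_1-|y_2|)_+=\min\{|y_1|+|y_2|,\ 3|y_2|-y_1\}
$$

is computed by a small ReLU network. Every solution of (2) that starts in $\{y_1<|y_2|\}$ reaches the origin in finite time. All four vectors $(\pm1,\pm1)$ occur as gradients near the origin, so $0\in\partial^cf(0)$. Solutions of (2) may therefore remain there for any length of time.

On the other hand, $m\ge1$ everywhere. Where $y_1\ge|y_2|$, the second function in the minimum is active, so every Fréchet subgradient has first coordinate $-1$. Elsewhere, $f$ is locally the $\ell^1$ norm at a nonzero point.

Start at $x_0=(a,0)$ with $a\le0$. Along solutions of (2), $|y_2|$ is nonincreasing, so they stay on the axis. Away from the origin they move to the right at unit speed. A solution of (3) spends zero time at the origin, since its derivative vanishes at almost every such time. Thus $\mathcal S$ consists of the single path $(a+t,0)$. By Theorem 15, $X$ converges to this path, and any fixed delay at the origin is exponentially unlikely.

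Some restriction on $h/\sigma$ is needed. Take $x_0=0$ and exact gradients, and use the Clarke subgradient $(1/2,-1/4)$ at the origin. Without noise, the iterates then alternate between $(-h/2,h/4)$ and $(h/2,-3h/4)$. The gradient is constant within distance $h/10$ of each of these points. If $\sigma=o(h^2)$, the accumulated noise on $[0,T]$ is $o(h)$ in probability. So $X$ converges to the constant path $0$, which does not solve (3).

### 6.2 A Potential That Is Not Tame

Let $\chi\not\equiv0$ be smooth and supported in $(1,2)$, with $|\chi|,|\chi'|\le1$. For a positive sequence with $r_{j+1}\le r_j/2$, define

$$
f(x,y)=2|y|-x+\sum_jr_j\,\chi(y/r_j)\sin(x/r_j).
$$

This function is Lipschitz, and smooth away from the axis $y=0$.

**Proposition 19.** *If $r_j$ decreases fast enough, the solution of (1) with $X_0=0$ and $\sigma=r_j$ converges in probability to a path that does not solve (3).*

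*Proof.* Away from the axis, $|\partial_yf|\ge1$. On the axis, $f=-x$, so Fréchet subgradients have first coordinate $-1$. Every solution of (3) therefore has speed at least $1$.

First keep only the $j$th term of the sum. The process is then $r_jY_{t/r_j}$, where $Y$ has unit temperature and drift

$$
b=\mathbf e_1-\nabla V,\qquad V=2|y|+\chi(y)\sin x .
$$

On the cylinder $(\mathbb R/2\pi\mathbb Z)\times\mathbb R$, this drift is bounded and pushes towards the axis at speed at least $1$. So $Y$ is ergodic there, with a positive invariant density $\pi$. Hence $Y_t/t\to(v,0)$ almost surely in the plane, where $v=\int b_1\,d\pi$.

Let $\mathcal H$ be the closure in $L^2(\pi)$ of the gradients of test functions on the cylinder. For an invariant probability density with $b\in L^2(\pi)$, the field $\nabla\log\pi$ is the orthogonal projection of $b$ onto $\mathcal H$ (Bogachev, Röckner and Wang, 2001). Truncation and mollification show that $\nabla V\in\mathcal H$. Thus $P=b-\nabla\log\pi$ is the projection of $\mathbf e_1$ onto $\mathcal H^\perp$. Since $\int\partial_x\pi=0$,

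$$
v=\langle P,\mathbf e_1\rangle_{L^2(\pi)}=\|P\|^2_{L^2(\pi)}\in[0,1].
$$

Suppose $v=1$, so that $P=\mathbf e_1$. Then $\mathbf e_1\perp\mathcal H$, which gives $\partial_x\pi=0$. Also $\nabla\log\pi=-\nabla V$. Together these force $\partial_xV=0$, which is false. So $v<1$, and the one-term process converges to the path $(vt,0)$, which does not solve (3).

Now choose the scales inductively. Take $r_j$ so small that the one-term process stays in $\{|y|<r_{j-1}\}$ up to time $T$ with probability at least $1-1/j$. The earlier terms vanish in that strip.

Next, take $r_{j+1}$ so small that the expected time this process spends in $\{|y|\le2r_{j+1}\}$ is at most $r_j/j$. The later terms are supported there and have bounded gradient. By Girsanov's theorem, adding them costs relative entropy $O(1/j)$.

The total variation distance between the laws of the full and one-term processes therefore tends to zero. ∎

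## 7 Discussion and Implications

For tame losses, the Langevin inclusion and its noisy discretizations with step $O(\sigma)$ have the same set of paths that are not exponentially unlikely, namely the solutions of (3). This supports the use of (1) as a model of training, even when the step size is comparable to the temperature. The conclusion does not depend on which conservative field an automatic differentiation routine returns.

The results also strengthen the standard guarantee for the stochastic subgradient method. Once the noise has full support, Clarke criticality improves to limiting criticality, with no regularity or genericity assumption on the loss. For piecewise affine losses, only local minimizers and their limits remain.

Two questions are left open. When (3) has several solutions, we do not prove that the law of $X$ converges, and a solution followed with probability $e^{-o(1/\sigma)}$ may still receive no mass in the limit. Also, the constants in Theorem 9 come from compactness. Explicit bounds for a given architecture would show how large $h/\sigma$ may be before selection fails.
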